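\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\SW}{\mathsf{SW}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\Pool}{\mathrm{Pool}}
\newcommand{\eps}{\varepsilon}

\title{Combinatorial Walrasian Equilibrium Beyond One Half\\ for Subadditive Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a combinatorial Walrasian equilibrium (CWE), a seller packages indivisible items into bundles and prices them so that every buyer can receive a set of bundles that he demands. Feldman, Gravin and Lucier showed that any allocation can be converted into a CWE that keeps half of its social welfare.

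We show that one half can be beaten by an absolute constant when valuations are subadditive. Any allocation can then be converted into an exact CWE that keeps a $0.502$ fraction of its welfare, in expected polynomial time with demand and value queries. For XOS valuations there is a CWE that keeps a $0.505$ fraction. A constant improvement also exists when each valuation is within a fixed factor $\rho<2$ of a subadditive one. The proofs run an ascending auction from random, negatively correlated starting prices.

For arbitrary valuations we obtain the fraction $\frac12+\frac1{10R}$, where $R$ is the ratio between the largest and the smallest positive value of a buyer in the given allocation. Whether an absolute constant above one half holds for arbitrary valuations remains open.
\end{abstract}

\section{Introduction}

Prices are the simplest way to divide goods among buyers with competing interests. When the goods are indivisible, however, there may be no item prices at which every buyer is satisfied and the resulting allocation is even roughly efficient. A seller who may bundle the goods before pricing them is in a much better position. This paper is about how much welfare such a seller can guarantee.

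\paragraph{Background: Combinatorial Walrasian Equilibrium}
Feldman, Gravin and Lucier \cite{FGL} defined a \emph{combinatorial Walrasian equilibrium} (CWE) to be a partition of the items into bundles, a price for each bundle, and an allocation in which every buyer gets a utility-maximizing set of bundles. Items may remain unsold. Their main theorem turns any allocation $\bY$ into a CWE of welfare at least $\frac12\SW(\bY)$, for arbitrary valuations and with polynomially many demand queries. They showed that no fraction above $2/3$ is possible in general, and conjectured that $2/3$ is the right answer.

To our knowledge, $1/2$ has remained the best guarantee even for submodular buyers. Their algorithm can lose a factor of $2$ already with additive buyers. Suppose that there are $m\ge3$ items, buyer $k$ values only item $k$, at $1$, and one more buyer values every item at $\frac12+\eps$. The algorithm starts every item at price $\frac12$. If the extra buyer moves first, all items are merged into one bundle, and he keeps it.

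\paragraph{Our Results}
Our main result passes one half on the whole class of subadditive valuations, with no relaxation of the equilibrium concept.

\medskip
\noindent{\bf Result 1 (subadditive valuations):}
If the valuations are subadditive, then for every allocation $\bY$ there is a CWE of welfare at least $0.502\cdot\SW(\bY)$. A randomized algorithm with demand and value oracles always finds one, in expected polynomial time.
\medskip

For XOS valuations, and hence for submodular ones, there is a CWE of welfare at least $0.505\cdot\SW(\bY)$. The argument also tolerates some complementarity. For every $\rho<2$, a CWE with a fraction $\frac12+\eps(\rho)$ exists whenever each valuation is within a factor $\rho$ of a subadditive function, where $\eps(\rho)>0$. These gains are small, but they depend neither on the size of the market nor on the range of the values.

With no assumption on the valuations, we prove a gain that does depend on the range.

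\medskip
\noindent{\bf Result 2 (arbitrary valuations):}
If the positive values $v_i(Y_i)$ lie within a factor $R$ of one another, then a CWE of welfare at least $\left(\frac12+\frac1{10R}\right)\SW(\bY)$ can be computed in deterministic polynomial time, with the same oracles.
\medskip

For $R=1$ the fraction is $3/5$, and the $2/3$ example of \cite{FGL} has $R=1$. We do not resolve the conjecture of \cite{FGL}, and for arbitrary valuations with unbounded $R$ we do not improve the constant $1/2$.

\paragraph{Our techniques}
The analysis in \cite{FGL} starts the bundle $Y_k$ at price $v_k(Y_k)/2$. This amount is recovered as revenue if $Y_k$ is sold, and as the utility of buyer $k$ if it is not. We first run an ascending auction from somewhat higher prices. If the welfare does not improve, then nearly half of the value of $\bY$ is unsold, and the buyers whose bundles are unsold have all bought something else. These purchases give us disjoint \emph{backups} for those buyers. By subadditivity, a backup can be chosen so that either it is very cheap or every part of it is useful by itself.

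In a second run we add a random surcharge to each part of a backup of the latter kind, and we deduct most of the surcharges from the price of $Y_k$. The accounting then shows a gain for each part, except when both that part and $Y_k$ are unsold. To handle this case we design the auction so that raising the starting price of an unsold bundle has no effect on the outcome. Two values of one surcharge that both lead to the exceptional case must therefore give the \emph{same} outcome. That outcome inherits the utility guarantees of the lower price on each of the two bundles. As a result, only a few values of each surcharge can cause a loss.

\paragraph{Related Work}
Our starting point is \cite{FGL}, from which we take the idea of an ascending auction that merges demanded sets, and the division of welfare into revenue and utility. Dobzinski, Feldman, Talgam-Cohen and Weinstein \cite[Theorem 3.1]{DFTW} state that procedure for general starting prices. We need a different implementation, because the polynomial-time algorithm of \cite{FGL} raises prices by amounts that depend on the prices of unsold bundles. Ours grows alternating trees, as in the Hungarian method and the auction of Demange, Gale and Sotomayor \cite{DGS}.

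Later work has mainly studied variants of the concept. Feldman and Lucier \cite{FL} require market clearance and show, among other things, that optimal welfare is attainable for superadditive buyers. With market clearance, \cite{DFTW} obtains a tight $2/3$ for two buyers and shows that a logarithmic loss is unavoidable for many subadditive buyers. Without bundling, no constant fraction is attainable even for submodular buyers \cite{FGL15}.

Randomizing a price and comparing runs that differ only in that random choice is familiar from analyses of the Ranking algorithm \cite{DJK,EFFS}. In Lemma~\ref{lem:extract} we use the standard fact that a set demanded by a subadditive buyer is supported by the prices, together with a sweep over geometrically spaced price levels; see Dobzinski \cite{Dob} and Balcan, Blum and Mansour \cite{BBM}.

\section{Model and preliminaries}

There is a set $M$ of $m$ items and a set $N$ of $n$ agents. Agent $i$ has a monotone valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. A valuation $v$ is \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. It is \emph{XOS} if it is a maximum of nonnegative additive functions, called \emph{clauses}. Submodular valuations are XOS, and XOS valuations are subadditive.

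An allocation $\bX=(X_0,X_1,\dots,X_n)$ is a partition of $M$ into possibly empty parts, with $X_0$ unsold. Its welfare is $\SW(\bX)=\sum_{i\in N}v_i(X_i)$. Given disjoint priced bundles, the utility of an agent for a set of bundles is his value for their union minus the sum of their prices. He \emph{demands} the sets of maximum utility. A CWE is an allocation $\bX$ with nonnegative prices on its nonempty parts such that, in the market consisting of these parts, every agent $i$ demands $X_i$. We always give $X_0$ a \emph{prohibitive} price, meaning one above $\max_i v_i(M)$.

As in \cite{FGL}, a demand query may be asked about any family of disjoint priced bundles. We also use value queries, and we count each query and each arithmetic operation as one step.

Throughout, $\bY$ is the given allocation. We write
\[
w_k=v_k(Y_k),\qquad K=\{k\in N:w_k>0\},\qquad W=\SW(\bY),
\]
and assume that $W>0$. For $T\subseteq K$ we abbreviate $v_i(\bigcup_{k\in T}Y_k)$ to $v_i(T)$. For any vector $a$ we write $a(T)=\sum_{k\in T}a_k$.

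\subsection{Efficiency loss with subadditive valuations: A lower bound}\label{sec:gap}

The $2/3$ example of \cite{FGL} uses complements. A three-item variant of the construction in \cite[Theorem 4.3]{DFTW} shows that some loss is unavoidable without them. Agent $1$ values any one or two items at $1$, and all three at $2$. Agents $2$ and $3$ value every nonempty set at $1$ and at $\frac12-\eps$, respectively. All three valuations are subadditive, and the optimal welfare is $\frac52-\eps$.

Welfare above $2$ requires giving one item to each agent. In a CWE the three items would then have a common price $p\le\frac12-\eps$. But $2-3p>1-p$, so agent $1$ would prefer to buy all three. Hence no fraction above $4/5$ can be guaranteed for subadditive valuations.

\section{An ascending auction}\label{sec:auction}

This section applies to arbitrary valuations. The auction receives a numbered list of $\ell$ disjoint nonempty sets of items, called \emph{lots}, and a vector $\bq$ of nonnegative starting prices. It maintains a family $\Gamma$ of disjoint priced bundles, each of which is a union of lots. Each agent holds at most one bundle. Agents who still have to be served wait in a pool and hold nothing.

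To serve an agent $a$, the auction grows a tree of agents who compete for single bundles. It raises the prices of these bundles together, until some agent in the tree demands a set that avoids them. If that set is a single held bundle, its holder joins the tree. Otherwise the set is merged and given to the agent who asked for it, and bundles are passed back along the tree to $a$.

We fix a rule for ties. Order the bundles by their lowest-numbered lots. For $\Delta\subseteq\Gamma$, let $D_i(\Delta)$ be the subset of $\Delta$ of maximum utility for $i$ whose incidence vector is lexicographically smallest. In Algorithm~\ref{alg:auction}, $u_i(S)$ is the utility of $S$ at the current prices, and $u_i^*=\max_{S\subseteq\Gamma}u_i(S)$.

\begin{algorithm}[ht]
\caption{Ascending Auction}\label{alg:auction}
\textbf{Input:} Lots with starting prices $\bq$\qquad\textbf{Output:} A CWE
\begin{algorithmic}[1]
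\STATE Let $\Gamma$ be the family of lots, priced by $\bq$; $\Pool\leftarrow N$
\WHILE{$\Pool\neq\emptyset$}
  \STATE Remove the lowest-numbered agent $a$ from $\Pool$; $A\leftarrow\{a\}$; $H\leftarrow\emptyset$
  \LOOP
    \STATE For each $j\in A$, let $S_j\leftarrow D_j(\Gamma\setminus H)$ and $d_j\leftarrow u_j^*-u_j(S_j)$
    \STATE \emph{Select} the lowest-numbered $i\in A$ that minimizes $d_i$, together with $S_i$
    \STATE Raise the price of every bundle in $H$ by $d_i$
    \IF{$S_i=\{B\}$ for a bundle $B$ held by an agent $b$}
      \STATE Add $b$ to $A$ and $B$ to $H$; make $i$ the parent of $b$
    \ELSE
      \STATE Exit the inner loop
    \ENDIF
  \ENDLOOP
  \STATE Every agent holding a bundle of $S_i$ loses it and joins $\Pool$
  \STATE Every agent other than $a$ on the tree path from $i$ to $a$ passes his old bundle to his parent
  \STATE If $S_i\ne\emptyset$, merge $S_i$ into one bundle, priced at the sum of its prices, and give it to $i$
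\ENDWHILE
\STATE Return the held bundles and their prices; all other items form $X_0$
\end{algorithmic}
\end{algorithm}

A lot is \emph{sold} if it ends up in a held bundle. From now on, $u_i$ without an argument denotes the final utility of agent $i$.

\begin{lemma}\label{lem:auction}
Algorithm~\ref{alg:auction} makes at most $n+2\ell$ iterations of the outer loop, each with at most $n$ passes of the inner loop. It returns a CWE with the following properties.
\begin{enumerate}
\item[(i)] The price of each sold bundle is at least the sum of the starting prices of its lots.
\item[(ii)] For every agent $i$ and every set $T$ of unsold lots, $u_i\ge v_i(T)-q(T)$. In particular, $u_i\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the inner loop, $H$ is exactly the family of bundles held by $A\setminus\{a\}$. Each pass except the last therefore adds a new agent to $A$, so there are at most $n$ passes. Removing $a$ from the pool decreases $|\Pool|+2|\Gamma|$ by one. If the last selected set has at most one bundle, nobody joins the pool. If it has $r\ge2$ bundles, this quantity changes by a further amount of at most $r-2(r-1)\le0$. This bounds the number of iterations.

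We claim that between iterations every agent outside the pool demands what he holds, which may be nothing. During the inner loop we maintain this for all such agents other than $a$. We also maintain that the bundle of each $b\in A\setminus\{a\}$, as a singleton, is demanded by the parent of $b$.

In the first pass no price changes, and $S_a$ is demanded by $a$. In a later pass, every $j\in A$ demands some singleton from $H$. After the prices in $H$ rise by $d_i$, each such singleton has utility $u_j^*-d_i$, where $u_j^*$ is taken before the rise. Every set meeting $H$ loses at least $d_i$, and every set avoiding $H$ has utility at most $u_j^*-d_j\le u_j^*-d_i$. So these singletons are still demanded, and $S_i$ is now demanded by $i$. The bundles held by agents outside $A$ keep their prices, while no price falls. Both invariants are therefore preserved.

At the end of the iteration, each agent on the path receives a set that he demands. Merging only removes options and does not change the price of those that remain. This proves the claim.

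A lot that has entered a held bundle stays in a held bundle, and only held bundles have their prices raised. So every unsold lot is still a bundle of $\Gamma$, at its starting price, and (ii) follows from the claim. Property (i) is immediate. Finally, replacing the unsold lots by $X_0$ at a prohibitive price preserves stability.
\end{proof}

The next property is the reason for this particular implementation.

\begin{lemma}[Unsold lots are irrelevant]\label{lem:irrelevant}
Suppose that lot $L$ is unsold under $\bq$, and that $\bq'$ is obtained from $\bq$ by raising the starting price of $L$. Then the two runs return the same allocation and the same prices for sold bundles. In particular, all final utilities are the same.
\end{lemma}

\begin{proof}
Every selected set is either a held bundle or is about to be merged into one, unless it is empty. So in the run on $\bq$ no selected set contains $L$. We show by induction on the passes that the two runs have the same state, apart from the price of $L$.

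Let $i$ and $S_i$ be selected in some pass of the run on $\bq$. Since $L\notin S_i$, raising the price of $L$ leaves $S_i$ optimal within $\Gamma\setminus H$, and it can only remove other optimal sets. Thus $D_i(\Gamma\setminus H)=S_i$ in both runs. If this is the first pass of an iteration, then $A=\{i\}$, no price is raised, and we are done.

In a later pass, $u_j^*$ is attained by a singleton from $H$ for each $j\in A$, so it is the same in both runs. Hence $d_i$ is the same in both runs, and each other $d_j$ is at least as large under $\bq'$ as under $\bq$. The same agent and set are selected, and the same updates follow.
\end{proof}

\section{Social welfare approximation}\label{sec:sw}

In this section we prove the existence part of our main result.

\begin{theorem}\label{thm:main}
If the valuations are subadditive, then for every allocation $\bY$ there is a CWE of welfare at least $0.502\cdot\SW(\bY)$. If they are XOS, there is one of welfare at least $0.505\cdot\SW(\bY)$.
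\end{theorem}

For $k\in K$ we refer to $Y_k$ as \emph{lot $k$}. A \emph{backup of worth $\gamma>0$} for agent $k\in K$ is a set $Z\subseteq K\setminus\{k\}$ of one of two kinds.
\begin{itemize}
\item A \emph{cheap} backup satisfies $v_k(Z)\ge2w(Z)+4\gamma$.
\item A \emph{divisible} backup comes with numbers $a_i\ge0$, $i\in Z$, such that $a(Z)=\gamma$ and
\begin{equation}\label{eq:divisible}
v_k(T)\ge\tfrac12w(T)+33\,a(T)\qquad\text{for all }T\subseteq Z.
\end{equation}
\end{itemize}
We first show that disjoint backups add their worth to the guarantee $W/2$. We then show how to find them.

\subsection{From backups to welfare}

\begin{lemma}\label{lem:key}
Let the valuations be arbitrary and let $J\subseteq K$. Suppose that each $k\in J$ has a backup $Z_k\subseteq K\setminus J$ of worth $\gamma_k\le w_k/18$, and that these sets are pairwise disjoint. Then there is a choice of lots and random starting prices for which Algorithm~\ref{alg:auction} returns a CWE of welfare at least $W/2+G$, where the random variable $G$ satisfies
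\[
G\le2\gamma(J)\qquad\text{and}\qquad\mathbb E[G]\ge\gamma(J).
\]
\end{lemma}

\begin{proof}
Partition $K$ into \emph{groups}: the sets $\{k\}\cup Z_k$ for $k\in J$, and singletons for the remaining agents. The lots and their prices are as follows.
\begin{itemize}
\item For a singleton group $\{k\}$, lot $k$ has price $w_k/2$.
\item If $Z_k$ is cheap, let $y_k=w(Z_k)/2+\gamma_k$. The lots of $Z_k$ are replaced by their union, which has price $2y_k$. Lot $k$ has price $\max\{0,w_k/2-y_k\}$.
\item If $Z_k$ is divisible, draw $\xi_i$ uniformly from $\{2,3,\dots,11\}$ for each $i\in Z_k$, and set
\begin{equation}\label{eq:prices}
q_i=\frac{w_i}2+\xi_ia_i\quad(i\in Z_k),\qquad\qquad q_k=\frac{w_k}2-\sum_{i\in Z_k}(\xi_i-2)a_i.
\end{equation}
\end{itemize}
All draws are independent. In \eqref{eq:prices} we have $q_k\ge w_k/2-9\gamma_k\ge0$.

Define the \emph{contribution} of a group to be the sum of the starting prices of its sold lots and the final utilities of its agents. Welfare is revenue plus utility, so by Lemma~\ref{lem:auction} it is at least the sum of the contributions. We bound the utilities by Lemma~\ref{lem:auction}(ii). A singleton group $\{k\}$ contributes at least $w_k/2$, whether or not lot $k$ is sold.

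\medskip\noindent\emph{Cheap backups.}
Here $v_k(Z_k)\ge4y_k$. So the combined lot either is sold and contributes $2y_k$, or is unsold and gives $u_k\ge2y_k$. If $y_k>w_k/2$, this is already more than $w_k/2+y_k$. Suppose that $y_k\le w_k/2$. If lot $k$ is sold, adding its price gives $w_k/2+y_k$. If it is unsold, then $u_k\ge w_k/2+y_k$. In every case the group contributes at least
\[
\frac{w_k}{2}+y_k=\frac{w_k+w(Z_k)}2+\gamma_k.
\]

\medskip\noindent\emph{Divisible backups.}
For an agent $j$ of the group, let $c_j=q_j\mathbf 1[\text{lot $j$ is sold}]+u_j-w_j/2$. The group contributes $(w_k+w(Z_k))/2+\sum_jc_j$. Let $T$ be the set of unsold lots of $Z_k$. If lot $k$ is sold we bound $u_k$ using $T$ and \eqref{eq:divisible}, and otherwise using lot $k$. This gives
\[
c_k\ \ge\
\begin{cases}
-\sum_{i\in Z_k}(\xi_i-2)a_i+\sum_{i\in T}(33-\xi_i)a_i&\text{if lot $k$ is sold,}\\[2pt]
\phantom{-}\sum_{i\in Z_k}(\xi_i-2)a_i&\text{if lot $k$ is unsold.}
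\end{cases}
\]
For $i\in Z_k$, let $e_i$ be $c_i$ plus the terms indexed by $i$ in this bound, so that $\sum_jc_j\ge\sum_{i\in Z_k}e_i$. We have $c_i\ge\xi_ia_i$ if lot $i$ is sold, and $c_i\ge-\xi_ia_i$ otherwise. Since $2\le\xi_i\le11$, three of the four cases give $e_i\ge2a_i$:
\[
\begin{array}{ll|l}
\text{lot }k&\text{lot }i&\text{lower bound on }e_i\\\hline
\text{sold}&\text{sold}&\xi_ia_i-(\xi_i-2)a_i=2a_i\\
\text{sold}&\text{unsold}&-\xi_ia_i-(\xi_i-2)a_i+(33-\xi_i)a_i=(35-3\xi_i)a_i\\
\text{unsold}&\text{sold}&\xi_ia_i+(\xi_i-2)a_i=(2\xi_i-2)a_i
\end{array}
\]

For the fourth case, fix $i$ and all draws other than $\xi_i$. Write $\bq(s)$ for the starting prices when $\xi_i=s$. Call $s$ \emph{exceptional} if lots $i$ and $k$ are both unsold under $\bq(s)$. Suppose that an exceptional value exists, and let $\theta$ be the smallest one.

Let $s\ge\theta$ be exceptional, and let $\bq^\vee$ be the coordinatewise maximum of $\bq(\theta)$ and $\bq(s)$. By \eqref{eq:prices}, we obtain $\bq^\vee$ from $\bq(\theta)$ by raising only the price of lot $i$, which is unsold under $\bq(\theta)$. We also obtain it from $\bq(s)$ by raising only the price of lot $k$, which is unsold under $\bq(s)$. By Lemma~\ref{lem:irrelevant}, all three price vectors give the same utilities. The bound $u_i\ge w_i/2-\theta a_i$, which holds under $\bq(\theta)$, therefore holds under $\bq(s)$ as well. So when $\xi_i=s$,
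\[
e_i\ \ge\ -\theta a_i+(s-2)a_i\ =\ (s-\theta-2)a_i.
\]

Let $\bar e_i=\min\{e_i,2a_i\}$. We have shown that $\bar e_i$ can fall short of $2a_i$ only at the values $\theta,\theta+1,\theta+2,\theta+3$, and there by at most $4a_i,3a_i,2a_i,a_i$, respectively. There are ten equally likely values, so $\mathbb E[\bar e_i]\ge2a_i-\frac{10}{10}a_i=a_i$.

Now let $G$ be the sum of $\gamma_k$ over the cheap backups, plus the sum of $\bar e_i$ over all members of divisible backups. It has the stated properties.
\end{proof}

\subsection{Finding backups}

A first run of the auction either gives high welfare or supplies sets in which to look for backups.

\begin{lemma}\label{lem:first}
Let the valuations be arbitrary, let $\frac12<\alpha<1$, and let $\eps>0$. Run Algorithm~\ref{alg:auction} on the lots $k\in K$ with $q_k=\alpha w_k$, and let $J$ be the set of unsold lots. If the welfare is below $(\frac12+\eps)W$, then
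\[
w(J)>\Big(\frac12-\frac{\eps}{2\alpha-1}\Big)W.
\]
Moreover, the sets $P_k$ of lots bought by the agents $k\in J$ are disjoint subsets of $K\setminus J$, and
\begin{equation}\label{eq:purchase}
v_k(P_k)\ge\alpha w(P_k)+(1-\alpha)w_k.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:auction}, each $k\in J$ has $u_k\ge(1-\alpha)w_k$ and pays at least $\alpha w(P_k)$. This gives \eqref{eq:purchase}. The welfare is at least $\alpha w(K\setminus J)+(1-\alpha)w(J)=\alpha W-(2\alpha-1)w(J)$, which gives the bound on $w(J)$. The sets $P_k$ consist of sold lots and belong to different agents.
\end{proof}

The next lemma is where subadditivity enters.

\begin{lemma}\label{lem:extract}
Let $k\in K$ and $P\subseteq K\setminus\{k\}$, and let $f\le v_k$ be a subadditive valuation. Let $t,\eta,\gamma>0$, and let $L$ be a positive integer with $t(1+\eta)^L\ge\frac32$. If
\[
f(P)-\big(\tfrac12+t\big)w(P)\ \ge\ (33\eta L+4)\gamma,
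\]
then $P$ contains a backup of worth $\gamma$ for $k$.
\end{lemma}

\begin{proof}
For $r=0,\dots,L$ let $t_r=t(1+\eta)^r$. Let $Q_r$ maximize $f(Q)-(\frac12+t_r)w(Q)$ over $Q\subseteq P$, and let $\phi_r$ be the maximum. For $T\subseteq Q_r$, subadditivity and the optimality of $Q_r$ give
\[
v_k(T)\ \ge\ f(T)\ \ge\ f(Q_r)-f(Q_r\setminus T)\ \ge\ \big(\tfrac12+t_r\big)w(T).
\]
If $t_rw(Q_r)\ge33\gamma$ for some $r<L$, then $Q_r$ is a divisible backup, with $a_i=\gamma w_i/w(Q_r)$.

Otherwise, evaluating $Q_r$ at the next price level gives $\phi_{r+1}\ge\phi_r-\eta t_rw(Q_r)\ge\phi_r-33\eta\gamma$ for every $r<L$. Since $\phi_0\ge(33\eta L+4)\gamma$, we get $\phi_L\ge4\gamma$. As $\frac12+t_L\ge2$, the set $Q_L$ is a cheap backup.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the valuations are subadditive. Apply Lemma~\ref{lem:first} with $\alpha=\frac58$ and $\eps=0.002$. If the first run has welfare at least $0.502\,W$, we are done. Otherwise $w(J)>0.492\,W$, and $v_k(P_k)-\frac58w(P_k)\ge\frac38w_k$ for each $k\in J$.

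Apply Lemma~\ref{lem:extract} to each $P_k$, with
\[
f=v_k,\qquad t=\tfrac18,\qquad\eta=\tfrac1{20},\qquad L=52,\qquad\gamma=\gamma_k=\frac{w_k}{240}.
\]
Its hypotheses hold because $1.05^{52}>12$ and $(33\eta L+4)\gamma_k=89.8\,w_k/240<\frac38w_k$. The resulting backups satisfy the hypotheses of Lemma~\ref{lem:key}, and
\begin{equation}\label{eq:gain}
\mathbb E[G]\ \ge\ \frac{w(J)}{240}\ >\ 0.00205\,W.
\end{equation}
Some realization of the prices therefore gives a CWE of welfare at least $0.502\,W$.

Now suppose that the valuations are XOS. Apply Lemma~\ref{lem:first} with $\alpha=\frac58$ and $\eps=0.005$. We may assume that $w(J)>0.48\,W$. For $k\in J$, take a clause of $v_k$ that attains $v_k(P_k)$, and let $b_i$ be its value on lot $i$ minus $w_i/2$. Put $Z_k=\{i\in P_k:b_i>0\}$. Then $v_k(T)\ge\frac12w(T)+b(T)$ for all $T\subseteq Z_k$, and
\[
b(Z_k)\ \ge\ v_k(P_k)-\tfrac12w(P_k)\ \ge\ \tfrac38w_k\ =\ 33\cdot\frac{w_k}{88}.
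\]
So $Z_k$ is a divisible backup of worth $\gamma_k=w_k/88$, with $a_i=\gamma_kb_i/b(Z_k)$. Lemma~\ref{lem:key} gives $\mathbb E[G]\ge0.48\,W/88>0.0054\,W$, which proves the second statement.
\end{proof}

Taking $\bY$ to be an optimal allocation, we obtain the following.

\begin{corollary}
Every market with subadditive valuations has a CWE with at least a $0.502$ fraction of the optimal welfare. For XOS valuations the fraction is at least $0.505$.
\end{corollary}

\subsection{Approximately subadditive valuations}

A higher starting price in the first run leaves room for complements.

\begin{theorem}\label{thm:rho}
For every $\rho\in[1,2)$ there is an $\eps(\rho)>0$ with the following property. Suppose that for each agent $k$ there is a subadditive valuation $f_k$ with $f_k\le v_k\le\rho f_k$. Then for every allocation $\bY$ there is a CWE of welfare at least $(\frac12+\eps(\rho))\SW(\bY)$.
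\end{theorem}

\begin{proof}
Set
\[
\alpha=\frac{2+\rho}4,\qquad t=\frac{2-\rho}{4\rho},\qquad L=\Big\lceil\log_2\frac3{2t}\Big\rceil,\qquad g=\frac t{33L+4},\qquad\eps(\rho)=\frac g3.
\]
Note that $g<1/18$ and $2\alpha-1\ge\frac12$. By Lemma~\ref{lem:first}, either the first run suffices or $w(J)>(\frac12-2\eps(\rho))W\ge W/3$.

Consider the second case. Since $\alpha/\rho=\frac12+t$ and $(1-\alpha)/\rho=t$, inequality \eqref{eq:purchase} gives $f_k(P_k)\ge(\frac12+t)w(P_k)+tw_k$ for $k\in J$. Lemma~\ref{lem:extract} with $\eta=1$ yields a backup of worth $gw_k$ inside each $P_k$. Lemma~\ref{lem:key} then gives $\mathbb E[G]\ge gW/3$.
\end{proof}

\section{Poly-time implementation}

The proof of Theorem~\ref{thm:main} is constructive. The first run and the backups are computed once. We then repeat the second run with fresh random prices until its welfare reaches the target.

\begin{theorem}
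For subadditive valuations, a randomized algorithm with demand and value oracles returns, on any input $\bY$, a CWE of welfare at least $0.502\cdot\SW(\bY)$ in expected polynomial time. The same holds with $0.505$ for submodular valuations, and for XOS valuations given also an oracle that returns a maximizing clause.
\end{theorem}

\begin{proof}
A demand query can be restricted to a subfamily of bundles by pricing everything else prohibitively. To compute $D_i(\Delta)$, scan the bundles of $\Delta$ in order, and discard each one whose removal from the remaining family does not lower the maximum utility. The bundles that are left form $D_i(\Delta)$. This takes $|\Delta|+1$ demand queries and as many value queries, however the oracle breaks ties. All our runs have $\ell\le n$ lots, so each takes polynomial time by Lemma~\ref{lem:auction}.

For subadditive valuations, a backup is found from the sets $Q_0,\dots,Q_{52}$ of Lemma~\ref{lem:extract}, each of which takes one demand query. For XOS valuations one clause per agent suffices. For submodular valuations we replace the clause by the marginal values of the lots of $P_k$ in a fixed order. These sum to $v_k(P_k)$, and their sum over any $T\subseteq P_k$ is at most $v_k(T)$, which is all that the proof uses.

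It remains to bound the number of repetitions. In the subadditive case $G\le W/120$ by Lemma~\ref{lem:key}. If $\pi=\Pr[G\ge0.002\,W]$, then \eqref{eq:gain} gives $0.00205\le0.002+\pi/120$, so $\pi\ge0.006$. In the XOS case $G\le W/44$, and the same argument gives $\Pr[G\ge0.005\,W]\ge44\cdot0.0004$. In both cases the expected number of repetitions is bounded by a constant.
\end{proof}

\section{Arbitrary valuations}

With strong complements, selling a tiny part of a backup can destroy all of its value, so divisible backups need not exist. We can still gain by adding the same surcharge to every lot.

\begin{theorem}\label{thm:general}
Let the valuations be arbitrary, and let $\mu=\min_{k\in K}w_k$. With demand and value oracles, one can compute in deterministic polynomial time a CWE of welfare at least $\frac12\SW(\bY)+\frac1{10}|K|\mu$. In particular, if $\max_{k\in K}w_k\le R\mu$, the welfare is at least $\left(\frac12+\frac1{10R}\right)\SW(\bY)$.
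\end{theorem}

\begin{proof}
Let $\sigma=\frac3{10}\mu$, and run Algorithm~\ref{alg:auction} on the lots $k\in K$ with $q_k=w_k/2+\sigma$. If lot $k$ is unsold, then $u_k\ge w_k/2-\sigma>0$, so agent $k$ holds a bundle.

For each sold bundle $B$, form a group $I_B$. It consists of the agents $k$ whose lots lie in $B$, together with the holder of $B$ if he belongs to $K$ and his own lot is unsold. These groups partition $K$. Writing $p(B)$ for the price of $B$, it suffices to show that the excess
\[
p(B)+\sum_{k\in I_B}u_k-\tfrac12w(I_B)
\]
is at least $|I_B|\mu/10$. Let $r$ be the number of lots in $B$, so that $|I_B|\le r+1$. An added holder lowers the excess by at most $\sigma$.

If $r\ge2$, Lemma~\ref{lem:auction}(i) shows that the excess is at least $(r-1)\sigma\ge(r+1)\sigma/3=(r+1)\mu/10$. If $B$ is a single lot $k$, then agent $k$ could buy $B$, so stability gives $p(B)+u_k\ge w_k$. The excess is then at least $w_k/2-\sigma\ge2\mu/10$.

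The last statement follows from $W\le|K|R\mu$.
\end{proof}

\section{Open Problems}

First, is there an absolute constant above $1/2$ for arbitrary valuations? Lemmas~\ref{lem:key} and~\ref{lem:first} hold in that generality. What is missing is a way to profit from a purchase $P_k$ that is valuable only as a whole and is not cheap. The conjectured value $2/3$ of \cite{FGL} is open even when all the positive values $v_i(Y_i)$ are equal, where Theorem~\ref{thm:general} gives $3/5$.

Second, the best fraction for subadditive valuations lies between $0.502$ and $4/5$. We have not optimized our constants, but a large improvement would probably need a different accounting.

Finally, our second run uses random prices. Can a deterministic polynomial-time algorithm beat $1/2$ by a constant for subadditive valuations?

\end{document}
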